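\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\fl}{\mathsf{fl}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cond}[1]{\mathrm{cond}(#1)}
\newcommand{\ord}{\mathop{\mathrm{ord}}}
\newcommand{\rr}[1]{\langle #1\rangle}

\begin{document}

\title{{\Large\bf On inverting tridiagonal matrices\\ with both residuals componentwise small}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A computed inverse $X$ of a matrix $A$ has two residuals, $AX-I$ and $XA-I$, and the usual methods control only one of them. For tridiagonal matrices, Keller and Wr\'obel proposed an algorithm that takes $n^2+O(n)$ operations, and conjectured that both residual norms are $O(n\eps\,\cond{A})$ when this quantity is small. We prove the conjecture for their basic scheme, provided it does not divide by zero. We then construct an algorithm of the same complexity for which $|AX-I|\le 40\eps|A||X|$ and $|XA-I|\le 40\eps|X||A|$ hold element by element, for every non-singular real tridiagonal matrix, whatever its size and condition number. The analysis assumes the standard model of floating-point arithmetic, without underflow or overflow. If $n\eps$ is small enough, $X$ also agrees, to a relative error $O(n\eps)$ in each element, with the inverse of a single matrix that is equally close to $A$. The residual bounds extend to matrices whose graph is a tree, at the cost of $n^2+O(n\log n)$ operations and a factor logarithmic in the maximal degree.
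\end{abstract}

\section{Introduction}\label{SecIntro}

When the inverse of a matrix is computed explicitly, one would like to be free to apply it from either side. In exact arithmetic the equations $AX=I$ and $XA=I$ are equivalent, but in floating-point arithmetic they are not, and an algorithm built on one of them may satisfy the other poorly. This paper deals with that problem for tridiagonal matrices.

Let $A\in\mathbb{R}^{n\times n}$ be a non-singular tridiagonal matrix with the elements
\[
 a_k=a_{k,k},\qquad b_k=a_{k,k+1},\qquad c_k=a_{k+1,k},
\]
and let $X$ denote its computed inverse. Moduli of matrices and inequalities between them are understood componentwise. We assume throughout that no underflow or overflow occurs (see Remark~\ref{RmRange}), that comparisons are exact, and that each arithmetic operation satisfies
\begin{equation}\label{Model}
 \fl(y\circ z)=(y\circ z)\,e^{\theta},\qquad |\theta|\le\eps\le10^{-4}.
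\end{equation}
This is the standard model, written in a convenient form. In IEEE double precision it holds with $\eps=2^{-53}$.

If $X$ were the exact inverse with each element rounded once, we would have
\begin{equation}\label{Ideal}
 |AX-I|\le K\eps\,|A||X|\qquad\text{and}\qquad |XA-I|\le K\eps\,|X||A|
\end{equation}
with $K\simeq1$. Du Croz and Higham \cite{DuCroz92}, \cite[Ch.~14]{Higham02} take bounds of this form as the ideal for an inversion method, and show that the usual methods guarantee only one small residual. Tridiagonal matrices are no exception. Keller and Wr\'obel \cite{KW15} give a $10\times10$ example in which Gaussian elimination with partial pivoting yields $\|AX-I\|_2\simeq6\cdot10^{-9}$ and $\|XA-I\|_2\simeq3.4$.

The main result of \cite{KW15} is a set of recursive formulae that invert any non-singular tridiagonal matrix in $n^2+O(n)$ arithmetic operations. Their stability is not proved there. It is conjectured that the basic version satisfies
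\begin{equation}\label{Conj}
 \max\{\|AX-I\|_1,\|XA-I\|_1\}\le\eps K(n)\,\cond{A},\qquad K(n)=O(n),
\end{equation}
if $n\eps\,\cond{A}$ is below a suitable constant. We shall see that this is true, but that the method is far from achieving (\ref{Ideal}). Indeed, consider the matrix
\begin{equation}\label{Example}
 A=\begin{pmatrix}1&0&0\\1&3&1\\0&1&\fl(1/3)+2^{-30}\end{pmatrix}.
\end{equation}
The first row of $AX=I$ says that $x_{11}=1$. The formulae of \cite{KW15}, evaluated in double precision, give $x_{11}\simeq1+2.8\cdot10^{-9}$, so (\ref{Ideal}) fails for every $K<10^7$.

In the present paper, we propose an algorithm that also takes $n^2+O(n)$ arithmetic operations, uses the working precision only, and satisfies both inequalities (\ref{Ideal}) with
\[
 K=40
\]
for every non-singular tridiagonal matrix (Theorem~\ref{TwMain}). There is no condition on $n$, on $\cond{A}$, or on the position of zeros in $A$. In particular, (\ref{Conj}) holds with $K(n)=80$ whenever $80\eps\,\cond{A}\le1$. We know of no earlier method for which both bounds (\ref{Ideal}) have been proved for general tridiagonal matrices, even with $K$ depending on $n$.

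We also show that, if $n\eps$ is small enough, there is one matrix $\tilde A$, common to all rows and columns of $X$, such that
\[
 |\tilde A-A|\le O(n\eps)|A|,\qquad |X-\tilde A^{-1}|\le O(n\eps)|\tilde A^{-1}|
\]
(Theorem~\ref{TwMixed}). The factor $n$ disappears if the part of the algorithm that has linear cost is run in double-word arithmetic.

In Section~\ref{SecRev}, we recall the known recurrences, identify the equation that each of them neglects, and prove (\ref{Conj}). Section~\ref{SecNew} contains the new method, its analysis, and its extension to matrices whose graph is a tree.

\section{A short review of the recurrences for the inverse}\label{SecRev}

Following the usual practice \cite[Ch.~3]{Higham02}, we count rounding errors with the symbol $\rr{j}$. It stands for a number $e^{\theta}$ with $|\theta|\le j\eps$, not necessarily the same at each occurrence. A product or a quotient of $\rr{i}$ and $\rr{j}$ is $\rr{i+j}$. Since $1-s\eps\ge e^{-(s+1)\eps}$ for $0\le s\le100$, we also have
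\begin{equation}\label{Absorb}
 y\rr{i}+r=y\rr{i+j+1}\qquad\text{if }|r|\le j\eps|y|,\quad i+j\le100.
\end{equation}
The constants implied by $O(\cdot)$ are absolute.

\subsection{The local equations}\label{SubLocal}

Each triangle of the inverse of an irreducible tridiagonal matrix is a part of a matrix of rank one (see, e.g., \cite{Lewis82}). We need this representation with arbitrary parameters. Given any numbers $d_k\neq0$ and $x_k$ ($1\le k\le n$), define the matrix $Y$ by
\begin{equation}\label{Ydef}
 y_{ij}=x_j\prod_{l=i}^{j-1}\frac{-b_l}{d_l},\qquad
 y_{ji}=x_j\prod_{l=i}^{j-1}\frac{-c_l}{d_l}\qquad(i\le j),
\end{equation}
and put
\[
 t_k=-b_kc_k/d_k,\qquad p_k=a_kx_k,\qquad w_k=d_kx_k,\qquad m_k=t_kx_{k+1},
\]
with $t_0=m_0=m_n=0$. Elements with an index outside $\{1,\dots,n\}$ are zero.

\begin{lemma}\label{LmLocal}
The three terms $(c_{k-1}y_{k-1,j},\,a_ky_{kj},\,b_ky_{k+1,j})$ of $(AY)_{kj}$ form
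\[
\begin{array}{ll}
 \text{a multiple of }(t_{k-1},\,a_k,\,-d_k)&\text{if }k<j,\\
 \text{the triple }(m_{k-1},\,p_k,\,m_k)&\text{if }k=j,\\
 \text{a multiple of }(-w_{k-1},\,p_k,\,m_k)&\text{if }k>j.
\end{array}
\]
The same is true of the three terms of $(YA)_{jk}$.
\end{lemma}
\begin{proof}
Substitute (\ref{Ydef}). The multiplier is $y_{kj}$ for $k<j$, and $\prod_{l=j}^{k-1}(-c_l/d_l)$ for $k>j$. Exchanging all $b_l$ with $c_l$ transposes $A$ and $Y$ and changes none of the triples, which gives the last assertion.
\end{proof}

Thus, all the scalar equations in $AY=I=YA$ follow from
\begin{align}
 d_k&=a_k+t_{k-1}&&(1\le k\le n),\label{E1}\\
 1&=m_{k-1}+p_k+m_k&&(1\le k\le n),\label{E2}\\
 w_{k-1}&=p_k+m_k&&(1<k\le n).\label{E3}
\end{align}
The equation (\ref{E1}) defines the pivots of Gaussian elimination and implies $w_k=p_k+m_{k-1}$. Given (\ref{E1}), both (\ref{E2}) and (\ref{E3}) are therefore consequences of
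\begin{equation}\label{E4}
 w_k+m_k=1\qquad(1\le k\le n).
\end{equation}
To obtain (\ref{Ideal}), we have to satisfy each of (\ref{E1})--(\ref{E3}) up to small relative changes in its own terms. The difficulty is that there are $2n-1$ equations (\ref{E2})--(\ref{E3}) for the $n$ unknowns $x_k$.

\subsection{Two ways of computing the diagonal}

The equation (\ref{E4}) gives the recursion $x_k=(1-t_kx_{k+1})/d_k$, the tridiagonal case of the method of Takahashi, Fagan and Chen \cite{Takahashi73,Erisman75}. It enforces (\ref{E2}), but it may violate (\ref{E3}) when $m_k$ is close to $1$. For instance, if $n=2$, $a_1=\delta$, $a_2=0$ and $b_1=c_1=1$, then $m_1=1$ and $x_1=0$. One rounding error in $m_1$ may produce $(AX-I)_{21}=x_1\simeq\eps/\delta$, although $A$ is well conditioned for small $\delta$.

Another classical formula is $x_k=1/(d_k+e_k-a_k)$, where $e_k$ are the pivots of the elimination started from the last row \cite{Parlett97,Dhillon98}. Here each column of the inverse comes from its own twisted factorisation, and nothing relates the rounding errors of $x_{k-1}$ and $x_k$, as (\ref{E3}) requires. The recent algorithm \cite{Mikkawy22} uses this formula in terms of principal minors. It removes the breakdowns, but comes with no error analysis.

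\subsection{The Keller--Wr\'obel algorithm}

The basic scheme of \cite{KW15} reads as follows:
\begin{equation}\label{KW}
\left.\begin{array}{l}
 q_2=-c_1/a_1,\quad q_{k+1}=-c_k/(a_k+b_{k-1}q_k)\quad(1<k<n),\\[0.5ex]
 r_{n-1}=-c_{n-1}/a_n,\quad r_{k-1}=-c_{k-1}/(a_k+b_kr_k)\quad(n>k>1),\\[0.5ex]
 x_{nn}=1/(a_n+b_{n-1}q_n),\\[0.5ex]
 x_{j,k-1}=q_kx_{jk}\ \ (j\ge k),\quad x_{k-1,k-1}=x_{k,k-1}/r_{k-1}\quad(n\ge k>1),\\[0.5ex]
 x_{j,k+1}=(b_kr_k/c_k)\,x_{jk}\quad(j\le k<n).
\end{array}\right\}
\end{equation}
A residual bound in terms of $\|X\|_1$ is sketched in \cite{KW15}, and the passage from $\|X\|_1$ to $\|A^{-1}\|_1$ is left open. For that step, note that $X=A^{-1}+A^{-1}(AX-I)$, whence
\begin{equation}\label{Norm}
 \|AX-I\|\le\gamma\|A\|\|X\|,\quad 2\gamma\,\cond{A}\le1
 \quad\Longrightarrow\quad\|X\|\le2\|A^{-1}\|.
\end{equation}

\begin{theorem}\label{TwKW}
There is an absolute constant $C$ such that, if $Cn\eps\,\cond{A}\le1$ (in the $1$-norm) and no division by zero occurs in (\ref{KW}), then (\ref{Conj}) holds with $K(n)=Cn$.
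\end{theorem}
\begin{proof}
Let $d_k$ be the computed denominator of $q_{k+1}$ (of $x_{nn}$ if $k=n$), let $e_k$ be that of $r_{k-1}$, and let $x_k=x_{kk}$. Define $t_k$, $p_k$, $w_k$, $m_k$ and $Y$ from these numbers exactly. All $c_k$ and $x_k$ are non-zero, and
\[
 d_k=a_k\rr1+t_{k-1}\rr3,\quad e_k=a_k\rr1+b_kr_k\rr2,\quad
 r_kx_k=-(c_k/d_k)\,x_{k+1}\rr3 ,
\]
where $b_nr_n=0$. The last relation and $r_{k-1}=-(c_{k-1}/e_k)\rr1$ give
\[
 w_{k-1}=e_kx_k\rr4=p_k\rr5+m_k\rr9 .
\]
The same relation shows that $b_kr_k/c_k=-(b_k/d_k)(x_{k+1}/x_k)\rr3$. Together with $q_{k+1}=-(c_k/d_k)\rr1$, this gives $x_{ij}=y_{ij}\rr{6n}$ for all $i,j$.

Let $M=\max_k(|p_k|+|m_k|)$. As $m_k=b_kx_{k+1,k}\rr2$, we have $M=O(\|A\|_1\|X\|_1)$. The equations $w_k=p_k+m_{k-1}$ and $w_{k-1}=p_k+m_k$ hold with errors $O(\eps M)$, so $w_k+m_k$ changes by $O(\eps M)$ from one index to the next. For $k=n$ it equals $w_n=\rr1$, which also shows that $1=O(M)$. Hence (\ref{E2}) holds with an error $O(n\eps M)$. By Lemma~\ref{LmLocal},
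\[
 |AX-I|\le O(n\eps)\big(|A||X|+MI\big),\qquad |XA-I|\le O(n\eps)\big(|X||A|+MI\big).
\]
It remains to take norms and use (\ref{Norm}).
\end{proof}

The scheme (\ref{KW}) thus enforces (\ref{E3}), while the error in (\ref{E2}) is passed on from each index to all the smaller ones. This explains the example (\ref{Example}). Put $h=2^{-30}$ and recall that $\fl(1/3)=(1-2^{-54})/3$. The computation gives $d_3=h$, $r_2=-(3-9h)$ and $e_2=9h$ exactly. Consequently, $x_{11}\simeq1/(1-3h)$, although the exact $x_{11}$ does not depend on the trailing block at all.

\section{The new methods}\label{SecNew}

We have seen that $w_{k-1}$ can be computed as $1-m_{k-1}$ or as $p_k+m_k$, and that neither formula is safe on its own. The first one fails only if $p_k$ and $m_k$ are both small. The second one fails because it hands an error on to the next step. We shall use the second formula only where the first one fails. It turns out that this never happens twice in succession, so nothing can accumulate. The situation resembles the use of $2\times2$ pivots by Bunch \cite{Bunch74}, but our choice depends on the elements of the inverse, and the factorisation is left unpivoted.

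\subsection{The simple switching method}\label{SubSimple}

Assume for now that all $a_k$, $b_k$ and $c_k$ are non-zero.

\begin{algorithm}\label{Alg}\mbox{}
\begin{enumerate}
\item Set $d_1=a_1$. For $k=2,\dots,n$, compute $t_{k-1}=-b_{k-1}c_{k-1}/d_{k-1}$ and $d_k=a_k+t_{k-1}$. If this sum is zero, set $d_k=\frac12\eps a_k$ instead.
\item Set $w_n=1$, $m_n=0$. For $k=n,\dots,1$, compute $x_k=w_k/d_k$, $p_k=a_kx_k$ and, if $k>1$,
\[
 m_{k-1}=t_{k-1}x_k,\qquad
 w_{k-1}=\begin{cases}p_k+m_k&\text{if }|p_k|+|m_k|\le3/8,\\ 1-m_{k-1}&\text{otherwise}.\end{cases}
\]
\item Set $f_n=g_n=1$, and compute $f_k=-f_{k+1}b_k/d_k$, $g_k=-g_{k+1}c_k/d_k$ for $k=n-1,\dots,1$. Compute $\hat f_k=x_k/f_k$ and $\hat g_k=x_k/g_k$ for all $k$.
\item Set $x_{jj}=x_j$, and compute $x_{ij}=f_i\hat f_j$, $x_{ji}=g_i\hat g_j$ for $i<j$.
\end{enumerate}
\end{algorithm}

No divisor can vanish. Steps 1--3 take $O(n)$ operations, and Step 4, which is arranged as in the algorithm of Lewis \cite{Lewis82}, takes $n^2-n$ multiplications. From now on, the symbols of Algorithm~\ref{Alg} denote the computed values, and $t_0=m_0=0$. The analysis uses only (\ref{Model}), so it applies to any real data and any rounding errors allowed by that model.

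\begin{lemma}\label{LmKey}
The computed values satisfy
\begin{align}
 d_k&=a_k\rr1+t_{k-1}\rr1,\label{L1}\\
 1&=w_k\rr1+m_k\rr8,\label{L4}\\
 1&=m_{k-1}\rr4+p_k\rr4+m_k\rr8\label{L2}
\end{align}
for $1\le k\le n$, and
\begin{equation}\label{L3}
 w_{k-1}=p_k\rr{25}+m_k\rr{25}\qquad(1<k\le n).
\end{equation}
\end{lemma}
\begin{proof}
The relation (\ref{L1}) is clear if the sum in Step 1 is non-zero. Otherwise $a_k+t_{k-1}=0$ exactly, and $d_k=a_k(1+\delta)+t_{k-1}$ with $0<\delta\le\eps$. Multiplying (\ref{L1}) by $x_k$, we get
\begin{equation}\label{L0}
 w_k=p_k\rr3+m_{k-1}\rr3 ,
\end{equation}
so (\ref{L4}) implies (\ref{L2}).

Call the index $k-1$ \emph{special} if $w_{k-1}$ was computed as $p_k+m_k$. Call all other indices, including $n$, \emph{ordinary}. For an ordinary $k$ we have
\begin{equation}\label{Ord}
 1=w_k\rr1+m_k ,
\end{equation}
which implies (\ref{L4}). We show, by downward induction, that each special index $k$ satisfies (\ref{L4}) and $m_k>0.6$.

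Let $k-1$ be special. Then $|p_k|+|m_k|\le0.376$, so $k$ is ordinary by the induction hypothesis. From (\ref{Ord}) and (\ref{L0}),
\[
 1=m_{k-1}\rr4+p_k\rr4+m_k ,
\]
and therefore $m_{k-1}>0.6$. As $p_k+m_k=w_{k-1}\rr1$, we obtain
\[
 1=m_{k-1}\rr4+w_{k-1}\rr1+r,\qquad |r|=|p_k(\rr4-1)|\le1.51\eps\le3\eps\,m_{k-1}.
\]
By (\ref{Absorb}), this is (\ref{L4}) for the index $k-1$.

The relation (\ref{L3}) is obvious if $k-1$ is special. If $k-1$ is ordinary, then $|p_k|+|m_k|\ge0.374$. Solving (\ref{L2}) for $m_{k-1}$, we find
\[
 w_{k-1}\rr1=1-m_{k-1}=p_k\rr8+m_k\rr{12}+r,
\]
where $|r|=|1-\rr4|\le11\eps(|p_k|+|m_k|)$. We split $r$ between the two terms in proportion to their moduli $|p_k|$, $|m_k|$ and apply (\ref{Absorb}) to each of them.
\end{proof}

\begin{theorem}\label{TwSimple}
If all $a_k$, $b_k$, $c_k$ are non-zero, then the matrix $X$ computed by Algorithm~\ref{Alg} satisfies (\ref{Ideal}) with $K=40$.
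\end{theorem}
\begin{proof}
Let $A'$ be the tridiagonal matrix with the diagonal $a_k$ and the off-diagonal elements
\[
 b'_k=-d_kf_k/f_{k+1}=b_k\rr2,\qquad c'_k=-d_kg_k/g_{k+1}=c_k\rr2 .
\]
Let $Y$ be the matrix (\ref{Ydef}) formed from $b'_k$, $c'_k$, $d_k$ and $x_k$. The products in (\ref{Ydef}) telescope, so $y_{ij}=f_ix_j/f_j$ and $y_{ji}=g_ix_j/g_j$ for $i\le j$. Hence
\begin{equation}\label{XY}
 x_{ij}=y_{ij}\rr2\qquad\text{for all }i,j,
\end{equation}
and each term of $(AX)_{kj}$ is the corresponding term of $(A'Y)_{kj}$ times $\rr4$.

We have $-b'_kc'_k/d_k=t_k\rr6$. The three triples of Lemma~\ref{LmLocal}, for $A'$ and $Y$, are therefore
\[
 (t_{k-1}\rr6,\,a_k,\,-d_k),\quad
 (m_{k-1}\rr7,\,p_k\rr1,\,m_k\rr7),\quad
 (-w_{k-1}\rr1,\,p_k\rr1,\,m_k\rr7).
\]
By (\ref{L1}), (\ref{L2}) and (\ref{L3}), their sums become exactly $0$, $1$ and $0$ after each component is multiplied by a suitable factor $\rr{32}$. Thus, the terms of $(AX)_{kj}$, multiplied by suitable factors $\rr{36}$, add up exactly to $I_{kj}$. It follows that $|AX-I|\le(e^{36\eps}-1)|A||X|\le40\eps|A||X|$. The same argument applies to $XA$, by the last assertion of Lemma~\ref{LmLocal}.
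\end{proof}

\subsection{The extended switching method}\label{SubExt}

Now let $A$ be an arbitrary non-singular tridiagonal matrix. We replace every zero among $a_k$, $b_k$, $c_k$ by a positive infinitesimal $\omega$, and denote the result by $A(\omega)$. A symbolic parameter was used to avoid breakdowns by El-Mikkawy and Karawia \cite{Mikkawy06}. Here no symbolic computation is needed, because we keep only leading terms.

Each non-zero quantity is stored in the form $\alpha\omega^s$, where $\alpha\neq0$ is a floating-point number and the integer $s$ is called the \emph{order}. The order of $0$ is $+\infty$. In a product or a quotient, we multiply or divide the coefficients and add or subtract the orders. In a sum of two quantities of the same order, we add the coefficients. If the orders differ, the result is the summand of lower order. Comparisons are decided as for all sufficiently small $\omega>0$.

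\begin{algorithm}\label{AlgExt}
Apply Algorithm~\ref{Alg} to $A(\omega)$ in the above arithmetic, obtaining $X(\omega)$. Return $X=X(0)$, i.e.\ replace the elements of positive order by zeros.
\end{algorithm}

Dropping a summand of higher order changes a sum by a factor that tends to $1$ as $\omega\to0$. Hence, for every sufficiently small real $\omega>0$, the stored quantities form a run of Algorithm~\ref{Alg} on the matrix $A(\omega)$ that obeys (\ref{Model}). All results of Section~\ref{SubSimple} apply to this run. We have to check that $X(0)$ exists.

\begin{lemma}\label{LmOrder}
If $A$ is non-singular, then no element of $X(\omega)$ has a negative order.
\end{lemma}
\begin{proof}
Let $B(\omega)$ be the tridiagonal matrix with the elements $|a_k|$, $|b_k|$ and $-|c_k|$, where $a_k$, $b_k$, $c_k$ are taken from $A(\omega)$. The determinant of $B(0)$ is the sum of the moduli of the terms in the expansion of $\det A$, so it is positive. Therefore $B(\omega)^{-1}$ remains bounded as $\omega\to0$.

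We mark with a bar the exact solution of (\ref{E1})--(\ref{E4}) for $B(\omega)$. These quantities are rational functions of $\omega$, and $\ord$ denotes their order of vanishing at $0$. By (\ref{E1}), (\ref{E3}) and $\bar w_n=1$, all of them are positive for $\omega>0$, except for $\bar t_0=\bar m_0=\bar m_n=0$. So the order of each sum in (\ref{E1}) and (\ref{E3}) is the smaller of the orders of its summands. The computed $d_k$ has the same property, owing to the last rule of Step 1. By induction,
\[
 \ord d_k=\ord\bar d_k,\qquad \ord t_k=\ord\bar t_k .
\]
Next, suppose that $\ord w_k\ge\ord\bar w_k$ and $\ord m_k\ge\ord\bar m_k$, which is true for $k=n$. The same inequality then follows for $x_k$, $p_k$ and $m_{k-1}$. By (\ref{L3}),
\[
 \ord w_{k-1}\ge\min\{\ord p_k,\ord m_k\}\ge\min\{\ord\bar p_k,\ord\bar m_k\}=\ord\bar w_{k-1}.
\]
Hence $\ord x_k\ge\ord\bar x_k$ for all $k$. Comparing Steps 3 and 4 with the formula (\ref{Ydef}) for $B(\omega)^{-1}$, we conclude that $\ord x_{ij}(\omega)\ge\ord\,(B(\omega)^{-1})_{ij}\ge0$.
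\end{proof}

We can now state the main result of the paper.

\begin{theorem}\label{TwMain}
Let $A\in\mathbb{R}^{n\times n}$ be a non-singular tridiagonal matrix. Under the model (\ref{Model}), Algorithm~\ref{AlgExt} does not break down, takes $n^2+O(n)$ floating-point operations, and returns a matrix $X$ such that
\[
 |AX-I|\le40\eps\,|A||X|,\qquad |XA-I|\le40\eps\,|X||A| .
\]
\end{theorem}
\begin{proof}
Each operation on the quantities $\alpha\omega^s$ involves at most one floating-point operation. By Theorem~\ref{TwSimple}, the two inequalities hold for $A(\omega)$ and $X(\omega)$ if $\omega$ is small. By Lemma~\ref{LmOrder}, we may let $\omega\to0$.
\end{proof}

Taking norms and using (\ref{Norm}), we obtain (\ref{Conj}) without the factor $n$.

\begin{corollary}
In the $1$-norm, the $\infty$-norm and the Frobenius norm, if $80\eps\,\cond{A}\le1$, then
$\max\{\|AX-I\|,\|XA-I\|\}\le80\eps\,\cond{A}$.
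\end{corollary}

\begin{remark}\label{RmRange}
The numbers $f_k$ and $g_k$ may easily leave the floating-point range, as is well known for representations of this kind \cite{Dhillon98,KW15}. This is avoided by storing the binary exponent of each auxiliary quantity as a separate integer, next to its order. The orders and exponents cost a bounded number of integer operations and one exact scaling per element of $X$, and cause no additional rounding errors. With this convention, the assumption of no underflow or overflow concerns only the elements of $X$ itself.
\end{remark}

\subsection{One backward error for the whole inverse}

By Theorem~\ref{TwMain}, each row and each column of $X$ solves a slightly perturbed system, but the perturbation may change from one to another. We now look for a single perturbation that explains all of $X$. In exact arithmetic, (\ref{E4}) is the recursion $w_{k-1}=1-\rho_kw_k$ with $\rho_k=t_{k-1}/d_k$ and $1-\rho_k=a_k/d_k$. We may therefore change $\rho_k$ only by an amount that is small compared with both $\rho_k$ and $1-\rho_k$. The following lemma shows that such changes suffice. We write
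\[
 \mu(z)=\min\{|z|,|1-z|\},
\]
and note that $\mu(1-z)=\mu(z)$ and $|\mu(y)-\mu(z)|\le|y-z|$.

\begin{lemma}\label{LmShadow}
Let $0\le\delta\le1/(4n)$, and let the real numbers $v_k$, $\rho_k$ satisfy $v_n=1$ and
\[
 |v_{k-1}-1+\rho_kv_k|\le\delta\mu(v_{k-1})\qquad(1<k\le n).
\]
Then there are numbers $\tau_k$ such that the sequence $\tilde v_n=1$, $\tilde v_{k-1}=1-\rho_k(1+\tau_k)\tilde v_k$ satisfies $|\tilde v_k-v_k|\le2n\delta\,\mu(v_k)$, and
\[
 \sum_{k=2}^n|\tau_k|\le8n\delta,\qquad |\rho_k\tau_k|\le16n\delta\,|1-\rho_k| .
\]
\end{lemma}
\begin{proof}
We construct, by downward induction, numbers $0\le\eta_k\le2(n-k)\delta\le\frac12$ with $|\tilde v_k-v_k|\le\eta_k\mu(v_k)$, starting from $\eta_n=0$. Given $\tilde v_k$ and $\eta_k$, put
\[
 P=|\rho_k|\mu(v_k),\qquad Q=\mu(\rho_kv_k),\qquad E=\rho_k(\tilde v_k-v_k),
\]
so that $|E|\le\eta_kP$. If $P\le Q$, let $\lambda_k=1$ and $\tau_k=0$. If $P>Q$, then $\rho_kv_k\neq0$ and $|\tilde v_k|\ge\frac12|v_k|$, and we let
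\[
 \lambda_k=Q/P,\qquad \tau_k=-(1-\lambda_k^2)\,E/(\rho_k\tilde v_k).
\]
In both cases, $\tilde v_{k-1}=1-\rho_kv_k-\lambda_k^2E$ and $\lambda_kP\le Q$. Moreover, $Q=\mu(1-\rho_kv_k)\le(1+\delta)\mu(v_{k-1})$. Hence
\[
 |\tilde v_{k-1}-v_{k-1}|\le\lambda_k\eta_kQ+\delta\mu(v_{k-1})\le(\lambda_k\eta_k+2\delta)\,\mu(v_{k-1}),
\]
and we take $\eta_{k-1}=\lambda_k\eta_k+2\delta$.

If $P>Q$, the definition of $\tau_k$ gives
\begin{equation}\label{Tau}
 |\rho_k\tau_k|\le4(1-\lambda_k)\eta_kP/|v_k|=4\eta_k(P-Q)/|v_k| .
\end{equation}
As $P\le|\rho_kv_k|$, we have $|\tau_k|\le4(1-\lambda_k)\eta_k=4(\eta_k-\eta_{k-1}+2\delta)$, which is also true if $P\le Q$. Summing over $k$ yields the bound $8n\delta$. Finally,
\[
 P\le\mu(v_k)+|1-\rho_k||v_k|,\qquad Q\ge\mu(v_k)-|1-\rho_k||v_k| ,
\]
so (\ref{Tau}) gives $|\rho_k\tau_k|\le8\eta_k|1-\rho_k|\le16n\delta|1-\rho_k|$.
\end{proof}

\begin{theorem}\label{TwMixed}
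There is an absolute constant $C$ with the following property. If $A$ is a non-singular tridiagonal matrix, $2Cn\eps\le1$, and $X$ is computed by Algorithm~\ref{AlgExt}, then there is a non-singular tridiagonal matrix $\tilde A$ such that
\[
 |\tilde A-A|\le Cn\eps\,|A|,\qquad |X-\tilde A^{-1}|\le Cn\eps\,|\tilde A^{-1}| .
\]
\end{theorem}
\begin{proof}
Assume first that all $a_k$, $b_k$, $c_k$ are non-zero. By (\ref{L1}), for $k>1$ there are numbers $\rho_k=(t_{k-1}/d_k)\rr1$ and $\sigma_k=(a_k/d_k)\rr1$ with $\rho_k+\sigma_k=1$. They satisfy $m_{k-1}=\rho_kw_k\rr3$ and $p_k=\sigma_kw_k\rr3$. Put $v_k=w_k$ if $|w_k|\le|m_k|$, and $v_k=1-m_k$ otherwise. Then $v_n=1$ and, by (\ref{L4}),
\[
 v_k=w_k(1+O(\eps)),\qquad 1-v_k=m_k(1+O(\eps)).
\]

We estimate $r_k=v_{k-1}-1+\rho_kv_k$ in two ways. Since $1-v_{k-1}=\rho_kv_k(1+O(\eps))$, we have
\[
 |r_k|\le O(\eps)\min\{|1-v_{k-1}|,|\rho_kv_k|\}.
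\]
On the other hand, $r_k=v_{k-1}-(1-v_k)-\sigma_kv_k$. The relation (\ref{L3}), which also shows that $|m_k|\le2(|w_{k-1}|+|p_k|)$, gives
\[
 |r_k|\le O(\eps)\big(|w_{k-1}|+|m_k|+|p_k|\big)\le O(\eps)\big(|v_{k-1}|+|\sigma_kv_k|\big).
\]
Together, these bounds imply that, for some $\delta=O(\eps)$,
\[
 |r_k|\le\delta\mu(v_{k-1})+\delta|v_k|\min\{|\rho_k|,|\sigma_k|\}.
\]
We can thus choose $\rho'_k$ with $|\rho'_k-\rho_k|\le\delta\min\{|\rho_k|,|\sigma_k|\}$ and $|v_{k-1}-1+\rho'_kv_k|\le\delta\mu(v_{k-1})$. Apply Lemma~\ref{LmShadow} to $v_k$ and $\rho'_k$, and write $\tilde\rho_k=\rho'_k(1+\tau_k)$.

Define $\tilde A$ by $\tilde a_1=a_1$ and, for $k>1$,
\[
 \tilde a_k=(1-\tilde\rho_k)d_k,\qquad \tilde b_{k-1}=b_{k-1},\qquad
 \tilde c_{k-1}=-\tilde\rho_kd_kd_{k-1}/b_{k-1},
\]
and put $\tilde x_k=\tilde v_k/d_k$. By Lemma~\ref{LmShadow},
\[
 \tilde a_k=a_k(1+O(n\eps)),\quad \tilde c_{k-1}=c_{k-1}(1+\tau_k)(1+O(\eps)),\quad
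 \tilde x_k=x_k(1+O(n\eps)).
\]
For $\tilde A$ and the parameters $d_k$, $\tilde x_k$, the quantities of Section~\ref{SubLocal} are $\tilde t_{k-1}=\tilde\rho_kd_k$, $\tilde w_k=\tilde v_k$ and $\tilde m_k=1-\tilde v_k$. So (\ref{E1}) and (\ref{E4}) hold exactly, and $\tilde A^{-1}$ is given by (\ref{Ydef}). We compare this formula with (\ref{XY}). As $\sum|\tau_k|=O(n\eps)$, the corresponding products differ by a factor $1+O(n\eps)$, which proves the assertion.

In the general case, we obtain such a matrix $\tilde A(\omega)$ for each small $\omega$. The matrices $\tilde A(\omega)$ are bounded, and so are their inverses, because $|\tilde A(\omega)^{-1}|\le2|X(\omega)|$. Along a suitable sequence $\omega\to0$ both converge. The limits are inverse to each other and satisfy the required inequalities.
\end{proof}

Steps 1--3 take only $O(n)$ operations, so they can be performed more accurately without changing the complexity. In binary arithmetic with rounding to nearest and the unit roundoff $\eps\le10^{-4}$, double-word numbers can be added, multiplied and divided with a relative error at most $16\eps^2$, using a bounded number of ordinary operations \cite{Joldes17}. This is the model (\ref{Model}) with $17\eps^2$ in place of $\eps$.

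\begin{corollary}\label{WnDouble}
In such an arithmetic, perform Steps 1--3 with double-word numbers, and round their results to the working precision before Step 4. Then Algorithm~\ref{AlgExt} still takes $n^2+O(n)$ floating-point operations, and (\ref{Ideal}) holds with $K=4$. If $34Cn\eps\le1$, where $C$ is the constant of Theorem~\ref{TwMixed}, then there is a non-singular tridiagonal matrix $\tilde A$ such that
\[
 |\tilde A-A|\le\eps\,|A|,\qquad |X-\tilde A^{-1}|\le4\eps\,|\tilde A^{-1}| .
\]
\end{corollary}
\begin{proof}
Let $X^0$ be the result that Step 4 would give if it were performed exactly on the unrounded data. Theorems~\ref{TwMain} and \ref{TwMixed} apply to $X^0$ with $17\eps^2$ in place of $\eps$, and $x_{ij}=x^0_{ij}\rr3$. It remains to note that $e^{3\eps}(1+680\eps^2)-1$ and $e^{3\eps}(1+\eps/2)-1$ do not exceed $4\eps$.
\end{proof}

\subsection{Matrices whose graph is a tree}

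The inverse has a similar structure if the path underlying a tridiagonal matrix is replaced by a tree \cite{Klein82}, and the switching rule carries over. Let $T$ be a tree on $\{1,\dots,n\}$ with all degrees at most $D$, where $D\ge2$. Suppose that $a_{ij}=0$ whenever $i\neq j$ are not adjacent in $T$. We take $n$ as the root, denote the parent of $k$ by $k'$, and put $b_k=a_{k,k'}$, $c_k=a_{k',k}$. Each vertex counts as its own ancestor. All sums below are evaluated pairwise, so each summand takes part in at most $L=\lceil\log_2(D+1)\rceil$ additions.

\begin{algorithm}\label{AlgTree}
Treat the zeros among $a_k$, $b_k$, $c_k$ as in Section~\ref{SubExt}.
\begin{enumerate}
\item Going from the leaves to the root, compute $d_k=a_k+\sum_{i'=k}t_i$ and, for $k\neq n$, $t_k=-b_kc_k/d_k$. If an addition $y+z$ in this step gives zero, replace its result by $\frac12\eps y$.
\item Set $w_n=1$, $m_n=0$. Going from the root to the leaves, compute $x_k=w_k/d_k$, $p_k=a_kx_k$, and $m_i=t_ix_k$ for the children $i$ of $k$. Let $S_i$ denote the list consisting of $p_k$, $m_k$ and the numbers $m_l$ of the other children $l$ of $k$. Select one child $i$ with the largest $|m_i|$. If $\sum_{z\in S_i}|z|\le3/8$, call it special and set $w_i=\sum_{z\in S_i}z$. For every child $i$ that is not special, set $w_i=1-m_i$.
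\item Set $f_n=g_n=1$. Compute $f_k=-f_{k'}b_k/d_k$ and $g_k=-g_{k'}c_k/d_k$ for $k\neq n$, and $h_k=x_k/(f_kg_k)$ for all $k$.
\item Compute $x_{ij}=f_ig_jh_l$, where $l$ is the nearest common ancestor of $i$ and $j$.
\end{enumerate}
\end{algorithm}

\begin{theorem}
There is an absolute constant $C$ such that, if $A$ is a non-singular matrix of the above form and $C\eps\log_2D\le1$, then Algorithm~\ref{AlgTree} returns a matrix $X$ that satisfies (\ref{Ideal}) with $K=C\log_2D$. It can be carried out in $n^2+O(n\log n)$ floating-point operations.
\end{theorem}
\begin{proof}
Assume first that all $a_k$, $b_k$, $c_k$ are non-zero, and write $\rr{*}$ for $\rr{O(L)}$. As in Lemma~\ref{LmKey},
\begin{equation}\label{T1}
 d_k=a_k\rr L+\sum_{i'=k}t_i\rr L,\qquad w_k=p_k\rr{L+2}+\sum_{i'=k}m_i\rr{L+2}.
\end{equation}
A vertex that is not special satisfies (\ref{Ord}). We show, by induction from the root, that a special vertex $i$ has $m_i>0.6$. Its parent $k$ has $|m_k|<0.4$, and so is not special. By (\ref{Ord}) and (\ref{T1}),
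\[
 1=m_i\rr{L+3}+\sum_{z\in S_i}z\rr{L+3},\qquad \sum_{z\in S_i}|z|\le0.38 .
\]
This gives $0.6<m_i<2$ and $1=m_i+w_i+O(L\eps)$. Thus $1=w_k\rr{*}+m_k\rr{*}$ at every vertex, with a constant that does not depend on the depth. By (\ref{T1}),
\begin{equation}\label{T2}
 1=m_k\rr{*}+p_k\rr{*}+\sum_{i'=k}m_i\rr{*}.
\end{equation}

If a child $i$ is not special, then $\sum_{z\in S_i}|z|\ge1/3$. For the selected child, this follows from the test. For any other child, it follows from (\ref{T2}), because $|m_i|\le\sum_{z\in S_i}|z|$. Solving (\ref{T2}) for $m_i$, we get $1-m_i=\sum_{z\in S_i}z\rr{*}+O(L\eps)$, and the last term can be distributed over the sum. Hence every $i\neq n$, special or not, satisfies
\begin{equation}\label{T3}
 w_i=\sum_{z\in S_i}z\rr{*}.
\end{equation}

Consider the terms $b_kx_{k',j}$, $a_kx_{kj}$ and $c_ix_{ij}$ (for $i'=k$) of $(AX)_{kj}$. We substitute the formulae of Steps 3 and 4, and disregard factors $\rr{O(1)}$.
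\begin{itemize}
\item If $k$ is not an ancestor of $j$, the terms are $x_{kj}$ times $-d_k$, $a_k$ and $t_i$.
\item If $k=j$, they are $m_k$, $p_k$ and $m_i$.
\item If $k$ is a proper ancestor of $j$, they are $g_j/g_k$ times $m_k$, $p_k$ and $m_i$, except that $m_i$ is replaced by $-w_i$ for the child $i$ that is an ancestor of $j$.
\end{itemize}
The bound for $AX-I$ now follows from (\ref{T1}), (\ref{T2}) and (\ref{T3}), respectively. Exchanging $b$, $f$ with $c$, $g$ gives the bound for $XA-I$.

If some of $a_k$, $b_k$, $c_k$ vanish, we repeat the proof of Lemma~\ref{LmOrder}, with (\ref{T3}) in place of (\ref{L3}), and let $\omega\to0$. That proof applies because, in a tree, only the permutations made of fixed points and transpositions contribute to the determinant, so $\det B(0)>0$ again.

Steps 1--3 take $O(n)$ operations. In Step 4, we use the familiar distinction between heavy and light subtrees \cite{Sleator83}. For each $l$, fix a child with the largest subtree. Precompute $f_ih_l$ and $g_ih_l$ for $i=l$ and for the descendants $i$ of $l$ outside that subtree. Each vertex $i$ occurs for at most $1+\log_2n$ vertices $l$. If $l$ is the nearest common ancestor of $i$ and $j$, then at least one of them lies outside that subtree, so $x_{ij}$ needs only one more multiplication.
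\end{proof}

\begin{remark}
Theorem~\ref{TwMixed} and Corollary~\ref{WnDouble} are proved for tridiagonal matrices only. We do not know whether Algorithm~\ref{AlgTree} admits a single backward error as well.
\end{remark}

\end{document}
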